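# SHARP DEPTH–MEMORY TRADEOFFS FOR SELECTIVE STATE-SPACE MODELS ON RANDOM HIERARCHIES OVER LARGE VOCABULARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep state-space models (SSMs) alternate linear accumulation over time with nonlinear maps across layers. We determine how far accumulation can replace depth when the target is computed by a balanced binary tree on $n$ uniformly random tokens. Our results hold for almost every choice of composition rules, one per level, when $n$ is large and tokens have $b\ge C\log n$ bits for a large constant $C$. The models may have dense, input-dependent transitions and arbitrary pointwise nonlinearities. We charge only for the memory of a layer, which is its dimension times its bits of precision. First, the optimal memory per layer at every depth $L\le\log_2 n$ is $\Theta(n^{1/L}b)$. When $L$ divides $\log_2 n$, the threshold is $(1\pm O(1/C))(n^{1/L}-1)b$: above it the target is computed exactly, and below it the accuracy of every model tends to zero. Second, for the regression target that weights all levels equally, the optimal mean-squared error with $sb$ bits per layer is $(1-L\log s/\log n)_++o(1)$, provided $s\to\infty$ and $s=n^{o(1)}$. Third, a layerwise learner attains this error from a number of noisy samples polynomial in $n$ and the vocabulary size.

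## 1 INTRODUCTION

S4 (Gu et al., 2021), Mamba (Gu & Dao, 2023) and DeltaNet (Yang et al., 2024) update their state by a map that is affine in the previous state. Nonlinear functions of that state are available only to later layers. A target built by repeated nonlinear composition therefore seems to call for many layers. However, a layer can store a long stretch of its input, hash it, or multiply input-dependent matrices along it, and the map that reads the result can be very complicated. How many levels of a hierarchy is one such layer worth?

Anonymous (2026), building on Ren et al. (2026), asked whether accumulation over time can substitute for depth on hierarchical targets. They proved that time-invariant SSMs with constant depth, bounded norms and smooth activations cannot approximate a sum of dyadic parities, and that logarithmic depth suffices to learn it. They left open matching depth bounds, input-dependent dynamics, more general targets and noisy labels. Their work is our starting point.

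Parity is too special a rule to answer the question for input-dependent, or *selective*, models. The scalar recurrence $h(t)=x(t)h(t-1)$ computes it in one layer (Grazzi et al., 2025). We keep the same tree and replace parity by generic rules over a vocabulary of size $N=2^b$. We also change the resource being measured: we bound memory and leave the pointwise maps unrestricted.

The difficulty is that these targets have no information bottleneck. A nonlinear recurrence evaluates the tree with $\log_2 n$ symbols of memory, and every interval of the input has a sufficient summary of at most $2\log_2 n$ symbols. A polynomial lower bound must therefore use linearity itself, and it must hold against arbitrary nonlinear decoders.

We prove three results. Each holds for almost all rules when $N$ is at least a sufficiently large power of $n$.

**Depth–Memory Threshold:** At depth $L\le\log_2 n$, each layer needs $\Theta(n^{1/L})$ symbols of memory, even for non-negligible accuracy on uniform inputs. When $L$ divides $\log_2 n$, we obtain the leading constant. It is attained by storing subtree values verbatim, so dense selective transitions give no advantage to leading order.

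**Optimal Approximation Error:** For the multilevel regression target, a layer with $s$ symbols of memory removes asymptotically a fraction $\log s/\log n$ of the squared error, provided $s\to\infty$ and $s=n^{o(1)}$.

**Learning with Noise:** A model attaining this error can be learned from $\mathrm{poly}(n,N)$ samples with bounded label noise.

## 2 RELATED WORK

**State-Space Models** Merrill et al. (2024; 2026) place linear recurrent networks in small circuit classes. The resulting separations depend on conjectures in complexity theory. Shakerinava et al. (2026) characterize the groups that diagonal SSMs of a given depth can track, and Heo et al. (2026) study depth through Lie algebras. Memory lower bounds for copying and retrieval (Jelassi et al., 2024; Cooper et al., 2026) apply to all recurrent models, so that method cannot exceed the logarithmic streaming cost of our targets.

**Depth Separation** The closest result is due to Zubić et al. (2026). They show that an $L$-layer selective SSM of dimension $m$ and precision $p$ needs $m^2p=\Omega(N/L^3)$ to compose $L+3$ function tables on $N$ points, while $L+4$ layers need only logarithmic memory. We use their observation that a block of input acts on a layer through one affine map. Their reduction to communication complexity gives no polynomial bound for our targets, which have one-round protocols with $O(b\log n)$-bit messages. Our bound holds on uniform inputs, separates every fixed depth from the next on a single target, and matches the upper bound at each depth.

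**Hierarchical Targets** Random composition rules, one per level, also define the Random Hierarchy Model of Cagnetta et al. (2024). Our learner uses their idea of grouping tuples that have the same correlations with the label. Whether storing subtree values is the best way to evaluate a tree is a classical question (Cook et al., 2012). It is not the best way when the input can be reread (Cook & Mertz, 2024).

**Proof Techniques** We remove one layer at a time, in the spirit of round elimination (Miltersen et al., 1998) and random projections (Rossman et al., 2015). We also use symmetrization (Vapnik & Chervonenkis, 1971), the collision argument for hash trees (Merkle, 1989), decomposition into flat sources (Chor & Goldreich, 1988), and a union bound over sources with short descriptions (Trevisan & Vadhan, 2000).

## 3 PROBLEM FORMULATION

Throughout, $n=2^q$, $N=2^b$ and $\Sigma=\{0,\dots,N-1\}$, where $q,b\ge1$ are integers. The input $X=(x(1),\dots,x(n))$ is uniform on $\Sigma^n$. Logarithms have base two, and $a_+=\max\{a,0\}$.

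### 3.1 Deep Selective State-Space Models

An SSM of depth $L$ has states $h_\ell(t)\in\mathbb R^{m_\ell}$ with $h_\ell(0)=0$. Write $z_\ell(t)=(x(t),h_1(t),\dots,h_\ell(t))$. The updates and the output are

$$
h_\ell(t)=A_{\ell,t}\big(z_{\ell-1}(t)\big)\,h_\ell(t-1)+u_{\ell,t}\big(z_{\ell-1}(t)\big),\qquad Y=\phi\big(z_L(n)\big). \tag{1}
$$

The matrix-valued maps $A_{\ell,t}$, the vector-valued maps $u_{\ell,t}$ and the readout $\phi$ are arbitrary, and may depend on $n$ and on the target. This allows positional encodings, residual connections, and pointwise networks of any size.

Equation 1 includes the architecture of Anonymous (2026). It also includes the state updates of S4, Mamba and DeltaNet, with all heads flattened into one vector. A short convolution counts as an additional layer.

### 3.2 Hierarchical Target Class

A *rule sequence* is a tuple $g=(g_1,\dots,g_q)$ of maps $g_r:\Sigma^2\to\Sigma$. It assigns a value to every node of the dyadic tree:

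$$
v_{0,j}=x(j),\qquad v_{r,j}=g_r(v_{r-1,2j-1},v_{r-1,2j}).
$$

Let $\chi(a)=(-1)^a$ and $c_r=\sqrt{2^r/(qn)}$. We study the root value and the multilevel sum,

$$
T_g(X)=v_{q,1},\qquad F_g(X)=\sum_{r=1}^q c_r\sum_{j=1}^{n/2^r}\chi(v_{r,j}). \tag{2}
$$

**Motivation and structure.** For $N=2$ and addition modulo two, $F_g$ is the dyadic parity target of Anonymous (2026) with positive signs. The squared coefficients at each height sum to $1/q$. By Cauchy–Schwarz, all coefficients together sum to at most $\sqrt n$.

Every interval splits into at most $2q$ maximal dyadic blocks. Their values summarize the interval, and the summaries of adjacent intervals can be merged. Thus one general associative scan computes $T_g$ with $O(b\log n)$ bits per summary. Our lower bound measures the cost of requiring the scan to be affine.

## 4 DEPTH SEPARATION

We first define memory. We then state the lower bound, the matching construction, and the consequences for approximation and learning.

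### 4.1 Assumptions and Notations

A single exact real number can store the whole input, so some limit on precision is necessary.

**Assumption A1 (precision):** Layer $\ell$ has an integer precision $p_\ell\ge1$. In a *perturbed run*, an arbitrary vector of $\ell_\infty$ norm at most $2^{-p_\ell}$ is added to $h_\ell(t)$ after each update. A model is judged on each input by its worst perturbed run:

$$
\mathrm{Acc}=\Pr\big[\text{every perturbed run on }X\text{ outputs }T_g(X)\big],\qquad
\mathrm{Err}=\mathbb E\sup_{\text{runs}}|F_g(X)-Y|^2 .
$$

**Assumption A2 (range):** In every perturbed run, the result of each update in Equation 1 lies in $[0,1]^{m_\ell}$.

Any bounded range reduces to A2 by an affine change of coordinates. The *memory* of layer $\ell$ is $S_\ell=m_\ell p_\ell\ge1$ bits.

We treat rounding as an error to be tolerated because a particular rounding convention can itself act as a recurrent nonlinearity (Nowak et al., 2026). Proposition 6 shows that models in exact arithmetic with norm constraints are also covered.

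### 4.2 Lower Bound for Every Depth

**Theorem 1 (Memory lower bound).** *For all but a fraction $q2^{-N}$ of rule sequences, the following holds. Let $q_1,\dots,q_L$ be positive integers with sum at most $q$, and let $K\ge 8b\max_\ell 2^{q_\ell}$ be a power of two. If an SSM satisfies A1–A2 and*

$$
S_\ell\le(2^{q_\ell}-1)(b-16\log K)\qquad(\ell=1,\dots,L), \tag{3}
$$

*then $\mathrm{Acc}<1$ and $\mathrm{Acc}\le 9n/K^2$.*

The proof is in Appendix A.1. The model is chosen after the rules, and its pointwise maps may contain the complete rule tables. The conclusion $\mathrm{Acc}<1$ needs a vocabulary that is polynomial only in the block lengths $2^{q_\ell}$. The average-case conclusion needs a vocabulary polynomial in $n$.

The mechanism is as follows. Once the lower layers are fixed at the boundaries of small blocks, a layer acts through one affine map per possible block value. Over a larger block, these maps have a description of about $N$ bits, up to factors polynomial in $K$. A rule table has $N^2$ entries, so the maps cannot adapt to it. We show that a state produced in this way can identify the value of the larger block only by nearly identifying its inputs, and Equation 3 leaves too little room for that.

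### 4.3 Matching Upper Bound

**Theorem 2 (Exact representation).** *For every rule sequence and all positive integers $q_1+\dots+q_L=q$, there is an SSM satisfying A1–A2 with $\mathrm{Acc}=1$ and*

$$
m_\ell=2^{q_\ell}-1,\qquad p_\ell=b+q+2 .
$$

*Its transition matrices are diagonal, have entries in $\{0,1\}$, and depend only on the position.*

Together, the two theorems give our main result.

**Corollary 3 (Depth–memory threshold).** *Let $0<\delta<1$ and $N^\delta\ge(16nb)^{16}$. For all but a fraction $q2^{-N}$ of rule sequences, the following statements hold under A1–A2 at every depth $1\le L\le q$.*

1. *Every SSM with at most $(1-\delta)(2^{\lfloor q/L\rfloor}-1)b$ bits per layer has $\mathrm{Acc}\le N^{-\delta/16}$.*
2. *Some SSM with at most $(1+\delta)(2^{\lceil q/L\rceil}-1)b$ bits per layer has $\mathrm{Acc}=1$.*

*In particular, if $L$ divides $q$, the threshold lies between $(1-\delta)(n^{1/L}-1)b$ and $(1+\delta)(n^{1/L}-1)b$.*

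Both proofs are in Appendix A.2. For fixed $\delta$, the hypothesis holds when $N\ge n^{17/\delta}$ and $n$ is large. For general $L$, the two bounds differ by a factor of at most $3(1+\delta)/(1-\delta)$.

The corollary can also be read as a bound on depth. With a constant number $s\ge2$ of symbols per layer, depth $\Theta(\log n)$ is necessary and sufficient. If $s\to\infty$ and $s=n^{o(1)}$, the optimal depth is $(1+o(1))\log n/\log s$.

### 4.4 Optimal Approximation Error and Learning

Let $\mathcal E_g(L,s)$ be the infimum of $\mathrm{Err}$ over depth-$L$ SSMs that satisfy A1–A2 and have at most $sb$ bits per layer.

**Theorem 4 (Optimal error).** *Let $N\ge n^{96}$, with $n$ larger than an absolute constant. For all but a fraction $2q2^{-N}$ of rule sequences, and for all $L\ge1$ and $s\ge4$,*

$$
1-\frac{L(\log s+3)}{\log n}-\frac1n\;\le\;\mathcal E_g(L,s)\;\le\;\left(1-\frac{(L-1)(\log s-2)}{\log n}\right)_++\frac1n . \tag{4}
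$$

*Hence, if $s\to\infty$ and $s=n^{o(1)}$, then uniformly in $L$,*

$$
\mathcal E_g(L,s)=\left(1-\frac{L\log s}{\log n}\right)_++o(1).
$$

The proof is in Appendix A.3. In this regime, depth and memory affect the error only through $L\log s$. The optimum can also be learned, although the internal symbols are never observed.

**Theorem 5 (Learning from noisy labels).** *Let $N\ge n^{96}$, with $n$ larger than an absolute constant, and let $0<\beta<1$. Suppose the labels are $F_g(X)+\xi$, where $|\xi|\le1$ and $\mathbb E[\xi\mid X]=0$. For all but a fraction $qe^{-\Omega(\sqrt N)}$ of rule sequences, a layerwise algorithm recovers $F_g$ exactly with probability at least $1-\beta$, using $O(n^3N^4\log(N/\beta))$ independent samples and time polynomial in this number. For any $L\ge1$ and $s\ge4$, the recovered tables define an SSM attaining the upper bound in Equation 4.*

The proof is in Appendix A.4.

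**Exact arithmetic under norm constraints.** Norm bounds imply a bound on precision, and the dependence on the norm budget is logarithmic.

**Proposition 6.** *Consider Equation 1 in exact arithmetic, with real output and $m_\ell\le m$. Let $\Lambda\ge1$. Suppose that all states have Euclidean norm at most $\Lambda$, and that $A_{\ell,t}$, $u_{\ell,t}$ and $\phi$ are $\Lambda$-Lipschitz in their state arguments, with matrices measured in operator norm. Suppose also that every product of consecutive transition matrices of one layer, at arbitrary arguments, has operator norm at most $\Lambda$. For $0<\eta\le1$, an affine change of state coordinates gives a model satisfying A1–A2 with*

$$
p_\ell=O\big(L\log(n\Lambda)+\log(m/\eta)\big),
$$

*whose perturbed outputs are all within $\eta$ of the exact output.*

The proof is in Appendix A.5. For example, fix $L$ and $\delta$ in Corollary 3 and let $\Lambda$ be polynomial in $n$. A model in exact arithmetic that is within $1/4$ of $T_g$ on a constant fraction of inputs must then have dimension $m=\Omega(n^{1/L})$. This follows by taking $\eta=1/8$ and rounding the output.

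## 5 CONCLUSION

For almost all balanced-tree compositions over a large vocabulary, a layer holding $s$ symbols is worth about $\log s$ levels of the hierarchy. Selective transitions and arbitrary pointwise networks do not improve this rate. It determines both the memory needed to evaluate the root and the asymptotically optimal error on the multilevel target.

The results have several limitations. The hard rules are random, and the lower bound does not cover explicit rules over a fixed small alphabet. The leading constant is undetermined when $L$ does not divide $\log n$. Our upper bounds use position-dependent pointwise maps that evaluate whole subtrees, and our learner estimates tables rather than training by gradient descent. Finally, since we charge for memory, our lower bound complements the dimension-free bound of Anonymous (2026) and does not imply it.

## REFERENCES

Anonymous. Depth separation for learning hierarchical interactions with nonlinear state-space models. Submitted to *ICLR 2027*, 2026.

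F. Cagnetta, L. Petrini, U. Tomasini, A. Favero, and M. Wyart. How deep neural networks learn compositional data: The random hierarchy model. *Physical Review X*, 2024.

B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 1988.

J. Cook and I. Mertz. Tree evaluation is in space $O(\log n\cdot\log\log n)$. In *STOC*, 2024.

S. Cook, P. McKenzie, D. Wehr, M. Braverman, and R. Santhanam. Pebbles and branching programs for tree evaluation. *ACM Transactions on Computation Theory*, 2012.

J. Cooper, I. Diakonikolas, M. Ma, and F. Sala. Expressivity-efficiency tradeoffs for hybrid sequence models. *arXiv:2603.08859*, 2026.

R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. In *ICLR*, 2025.

A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. *arXiv:2312.00752*, 2023.

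A. Gu, K. Goel, and C. Ré. Efficiently modeling long sequences with structured state spaces. *arXiv:2111.00396*, 2021.

G. Heo, T. Ngotiaoco, K. Irie, S. Gershman, and B. Sabatini. Why depth matters in parallelizable sequence models: A Lie algebraic view. *arXiv:2603.05573*, 2026.

S. Jelassi, D. Brandfonbrener, S. Kakade, and E. Malach. Repeat after me: Transformers are better than state space models at copying. In *ICML*, 2024.

R. Merkle. A certified digital signature. In *CRYPTO*, 1989.

W. Merrill, J. Petty, and A. Sabharwal. The illusion of state in state-space models. *arXiv:2404.08819*, 2024.

W. Merrill, H. Jiang, Y. Li, A. Lin, and A. Sabharwal. Why are linear RNNs more parallelizable? *arXiv:2603.03612*, 2026.

P. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 1998.

F. Nowak, R. Cotterell, and R. Boumasmoud. An algebraic view of the expressivity of recurrent language models. *arXiv:2606.01765*, 2026.

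Y. Ren, Z. Wang, and J. D. Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. *arXiv:2607.25200*, 2026.

B. Rossman, R. Servedio, and L.-Y. Tan. An average-case depth hierarchy theorem for Boolean circuits. In *FOCS*, 2015.

M. Shakerinava, B. Khavari, S. Ravanbakhsh, and S. Chandar. The expressive limits of diagonal SSMs for state-tracking. *arXiv:2603.01959*, 2026.

L. Trevisan and S. Vadhan. Extracting randomness from samplable distributions. In *FOCS*, 2000.

V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

S. Yang, B. Wang, Y. Zhang, Y. Shen, and Y. Kim. Parallelizing linear transformers with the delta rule over sequence length. In *NeurIPS*, 2024.

N. Zubić, Q. Li, Y. Wang, and D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. *arXiv:2604.14501*, 2026.

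## A DETAILED PROOFS

### A.1 Proof of Theorem 1

**Proof strategy.** We first show that fixed side information says little about the output of a random rule beyond what it says about the input. The failure probability is small enough for a union bound over all rounded affine recurrences. Consequently, fixing the state of a layer at the ends of a block leaves many values possible for that block. We choose one input word for each such value and treat the block as a new token. Repeating this fixes the final state of every layer while the root remains undetermined.

**Step 1: A single random rule.**

**Lemma 7.** *Let $(U,Z)$ be random variables on a finite probability space, with $U\in\Sigma^2$. Let $0<\varepsilon,\pi\le1$ and $\lambda=96/(\varepsilon N)$. Given $f:\Sigma^2\to\Sigma$, call a pair $(u,z)$ exposed if*

$$
\Pr[U=u]\le\pi\quad\text{and}\quad\Pr[U\ne u,\ f(U)=f(u)\mid Z=z]>\lambda. \tag{5}
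$$

*For all but a fraction $8\cdot2^{-\varepsilon/(8\pi)}$ of maps $f$, the pair $(U,Z)$ is exposed with probability at most $\varepsilon$.*

*Proof.* Choose $f$ uniformly, and independently choose a uniformly random subset $R\subseteq\Sigma^2$. Define

$$
\mathcal L(z)=\big\{c\in\Sigma:\Pr[U\in R,\ f(U)=c\mid Z=z]>\lambda/2\big\},
$$

$$
W=\sum_{u\notin R:\ \Pr[U=u]\le\pi}\Pr[U=u,\ f(u)\in\mathcal L(Z)].
$$

These probabilities are over $(U,Z)$ only. Each list $\mathcal L(z)$ has at most $2/\lambda$ elements and depends only on $R$ and $f|_R$. Conditional on $R$ and $f|_R$, the summands of $W$ are independent, lie in $[0,\pi]$, and have total mean at most $2/(\lambda N)=\varepsilon/48$.

By the Chernoff bound, a sum of independent $[0,1]$ variables with mean at most $a/6$ reaches $a$ with probability at most $2^{-a}$. Therefore

$$
\Pr_{f,R}[W\ge\varepsilon/8]\le2^{-\varepsilon/(8\pi)}. \tag{6}
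$$

Now fix a map $f$ whose exposed pairs have mass $\alpha>\varepsilon$, and consider an exposed pair $(u,z)$. By symmetry between $R$ and its complement, with probability at least $1/2$ the set $R$ carries at least half of the conditional mass in Equation 5. Independently, $u\notin R$ with probability $1/2$. When both events occur, $(u,z)$ contributes its mass to $W$.

The total contribution of exposed pairs is thus at most $\alpha$ and has mean at least $\alpha/4$. It is at least $\alpha/8$ with probability at least $1/8$ over $R$. Comparing with Equation 6 proves the lemma. □

**Step 2: Counting rounded affine maps.** For dimension $m$ and precision $p$, put $S=mp$ and

$$
G=\{0,2^{-p},\dots,1-2^{-p}\}^m .
$$

Let $Q:\mathbb R^m\to G$ round each coordinate down to a multiple of $2^{-p}$ and clip it to $[0,1-2^{-p}]$. On $[0,1]^m$, this changes each coordinate by at most $2^{-p}$. A *rounded affine map* is a map $G\to G$ of the form $h\mapsto Q(Ah+u)$, with arbitrary real $A$ and $u$.

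There are at most $2^{4S^3}$ such maps. To see this, consider one output coordinate, with parameters $(a,u)\in\mathbb R^{m+1}$. It is determined by which of the inequalities

$$
a^\top h+u\ge j2^{-p}\qquad(h\in G,\ 1\le j<2^p)
$$

hold. There are $H<2^{2S}$ inequalities. Increasing $u$ slightly shows that each pattern occurs in an open cell of the corresponding hyperplane arrangement. The number of cells is at most $\sum_{i\le m+1}\binom Hi\le(H+1)^{m+1}$. Taking all $m$ coordinates gives at most $2^{2Sm(m+1)}\le2^{4S^3}$ maps.

**Step 3: One layer cannot determine the value of a block.** Let $K$ be a power of two with $K\ge16b$ and $K^{16}<N$. Every $K$ admitted by Theorem 1 has these properties, since $S_\ell\ge1$. They imply $b>64$. Set

$$
\varepsilon=K^{-2},\qquad M=\frac N{K^3},\qquad M_0=K^9,\qquad \pi=\frac1{MM_0},\qquad\lambda=\frac{96}{\varepsilon N}=\frac{96}{KM}.
$$

Both $M$ and $M_0$ are integers, and $M_0\le M$. A *test* consists of the following data:

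- a starting height $r\ge0$ and a length $B=2^k$, with $k\ge1$, $r+k\le q$ and $8Bb\le K$;
- sets $D_1,\dots,D_B\subseteq\Sigma$, of which the first $B-1$ have size $M$;
- a type, either *interior* with $|D_B|=M$ or *terminal* with $|D_B|=M_0$;
- a dimension and a precision with $S=mp\le(B-1)(b-16\log K)$;
- an initial state in $G$, and a rounded affine map for every $i\le B$ and $a\in D_i$.

Let $y$ be uniform on $D_1\times\dots\times D_B$. Applying in order the maps selected by $y_1,\dots,y_B$ gives a final state $\sigma(y)$. Put $Z(y)=\sigma(y)$ for an interior test and $Z(y)=(\sigma(y),y_B)$ for a terminal test. Let $V(y)$ be the root value of the tree with leaves $y$ and rules $g_{r+1},\dots,g_{r+k}$.

**Lemma 8.** *For all but a fraction $q2^{-N}$ of rule sequences, the following statements hold for every $K$ and every test.*

*(a) With probability at least $1-B\varepsilon$ over $y$, every node takes a value whose probability at that node is at most $1/M$, except that the bound for the last leaf is $1/M_0$.*

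*(b) With probability at least $1-2B\varepsilon$ over $y$, an independent copy $y'$ satisfies*

$$
\Pr_{y'}\big[V(y')=V(y)\mid Z(y')=Z(y)\big]\le\frac1{2|D_B|}.
$$

*Proof.* For an internal node $w$, let $U_w(y)$ be the pair of values of its children. For a fixed test, the law of $(U_w,Z)$ depends only on the rules below the height of $w$. Condition on those rules and apply Lemma 7 to the rule at $w$. We apply it twice, once with side information $Z$ and once with constant side information. Since $\varepsilon/\pi=NK^4$, each application fails with probability at most $8\cdot2^{-NK^4/8}$.

We count the applications for a given $K$, using $S\le Bb\le K/8$. There are at most $q$ starting heights. There are at most $4K^42^K$ choices of length, type, dimension, precision, initial state, node and side information. The sets have at most $2^{NB}$ choices. By Step 2, the maps have at most $2^{4S^3NB}\le2^{NK^4/1024}$ choices. The total is at most $q2^{NK^4/16}$, so some application fails with probability at most

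$$
8q\sum_{K\ge16}2^{-NK^4/16}\le q2^{-N}.
$$

Fix a rule sequence for which none fails. Since $K\ge8Bb\ge512B$, we have $B\lambda\le1/(4M)$.

For (a), discard every $y$ that is exposed at some node with constant side information. This removes mass at most $(B-1)\varepsilon$. For a remaining $y$, argue upward from the leaves, where the claim is immediate. The two children of $w$ are independent, so by induction the pair $U_w(y)$ has probability at most $\pi$. Since it is not exposed, the value at $w$ has probability at most $\pi+\lambda\le1/M$.

For (b), also discard every $y$ that is exposed at some node with side information $Z$. This removes further mass at most $(B-1)\varepsilon$. For a remaining $y$, every pair $U_w(y)$ has probability at most $\pi$. Hence the second condition in Equation 5 fails at every node.

If $y'\ne y$ and $V(y')=V(y)$, follow a path from a differing leaf to the root. At the first node where the values agree, the input pairs differ. A union bound over nodes gives

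$$
\Pr_{y'}\big[V(y')=V(y)\mid Z(y')=Z(y)\big]\le\frac1{|Z^{-1}(Z(y))|}+B\lambda. \tag{7}
$$

It remains to bound the size of the fiber. We have $2^S\le(M/K^{13})^{B-1}$. The number of inputs divided by the number of values of $Z$ is therefore at least $MK^{13}$ for an interior test, and at least $K^{13}=M_0K^4$ for a terminal test. In both cases it is at least $K^4|D_B|$. Fibers smaller than $K^2|D_B|$ thus have total mass at most $\varepsilon$.

Outside these fibers, the right side of Equation 7 is at most $1/(K^2|D_B|)+1/(4M)\le1/(2|D_B|)$. The total discarded mass is at most $2B\varepsilon$. □

**Step 4: Eliminating the layers.** Fix rules satisfying Lemma 8 and a model satisfying Equation 3. Put $r_0=0$ and $r_\ell=q_1+\dots+q_\ell$.

Define the *rounded run* by applying $Q$ to layer $\ell$ after its update at each time divisible by $2^{r_{\ell-1}}$. No other perturbations are made. By A2 and induction over the updates, this is a perturbed run. It therefore suffices to bound its accuracy.

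A *restriction of height $r$* specifies, for each dyadic block $J$ of length $2^r$, a set $D_J\subseteq\Sigma$ and one input word on $J$ with value $a$ for each $a\in D_J$. The sets have size $M$, except that the last has size $M_0$. The restriction defines an input distribution: choose independent uniform values $y_J\in D_J$ and concatenate their words.

A restriction of height $r_\ell$ *freezes $\ell$ layers* if the rounded states of layers $1,\dots,\ell$ at all multiples of $2^{r_\ell}$ are constant on its support. For $\ell\ge1$, we also require $x(n)$ to be constant.

**Lemma 9.** *The uniform input distribution is a mixture of restrictions of height $r_L$ that freeze $L$ layers and a remainder of mass at most $8n/K^2$. At least one such restriction exists.*

*Proof.* Choosing the sets $D_J$ uniformly at random writes the uniform distribution as a mixture of restrictions of height zero.

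Consider a restriction of height $r_{\ell-1}$ that freezes $\ell-1$ layers. In each of its blocks $J$, the lower layers start from fixed states. All vectors $z_{\ell-1}(t)$ with $t\in J$ are therefore functions of $y_J$. Affine maps compose, and layer $\ell$ is rounded only at the end of $J$. Hence layer $\ell$ crosses $J$ by a rounded affine map determined by $y_J$.

Group the blocks into consecutive groups of $B=2^{q_\ell}$. Once its incoming layer-$\ell$ state is specified, each group defines a test. The last test is terminal and the others are interior. Write $M_i=M_0$ for the last group and $M_i=M$ otherwise.

Reveal the side information $Z_1,Z_2,\dots$ of the groups from left to right. Given $Z_1,\dots,Z_{i-1}$, the incoming state of group $i$ is fixed and its tokens are still uniform. The event that all $Z_i$ take prescribed values is a product of events on the individual groups. Conditional on it, the groups are independent, and each is uniform on a fiber of its test.

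Let $\nu_i$ be the conditional law of the value of group $i$. Call a symbol heavy if its probability exceeds $1/(2M_i)$, and let $\alpha_i$ be the mass of the heavy symbols. Lemma 8(b) gives

$$
\mathbb E[\alpha_i\mid Z_1,\dots,Z_{i-1}]\le2B\varepsilon<\tfrac12. \tag{8}
$$

If $\alpha_i>1/2$, put all of $\nu_i$ in the remainder. Otherwise put only its heavy part there. In either case, at most $2\alpha_i$ is lost.

The normalized part that is kept has all probabilities at most $1/M_i$. The extreme points of the set of such distributions are the uniform distributions on $M_i$ symbols, so the kept part is a mixture of them. Independently for each group, draw a set from this mixture. For each symbol in the set, draw a word from the conditional law of the group given that value. This expresses the kept input distribution as a mixture of restrictions of height $r_\ell$.

Each new restriction is supported inside the old one and has all $Z_i$ constant. The last $Z_i$ includes the last token, which determines $x(n)$. The new restriction therefore freezes $\ell$ layers.

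The mass lost at this stage is at most $(n/2^{r_\ell})\cdot4B\varepsilon=4n\varepsilon/2^{r_{\ell-1}}$. Summing over $\ell$ gives at most $8n\varepsilon$. Finally, Equation 8 allows us to choose $Z_1,Z_2,\dots$ successively so that every $\alpha_i<1/2$. Thus some restriction survives each stage. □

**Step 5: The accuracy bound.** If $r_L<q$, append unused layers with $q_\ell=1$ and one bit of memory. They satisfy Equation 3 because $b-16\log K$ is a positive integer. We may therefore assume $r_L=q$.

On each restriction from Lemma 9, the vector $z_L(n)$ is constant, and so is the output of the rounded run. The root value is uniform on $M_0$ symbols. The existence of one such restriction gives $\mathrm{Acc}<1$, and the mixture gives

$$
\mathrm{Acc}\le\frac{8n}{K^2}+\frac1{M_0}\le\frac{9n}{K^2}.
$$

This proves Theorem 1. □

### A.2 Proofs of Theorem 2 and Corollary 3

**Step 1: Storing symbols.** Encode $a\in\Sigma$ by $(a+1/2)/N$. A coordinate keeps its content by using diagonal entry one and input zero. It is overwritten by using diagonal entry zero and the new code as input. Between overwrites, the accumulated perturbation is at most $n2^{-(b+q+2)}=1/(4N)$. The symbol can therefore be decoded, and the coordinate stays in $[0,1]$. At time one, write the code of zero into every coordinate not otherwise written.

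**Step 2: Evaluating subtrees.** Put $r_\ell=q_1+\dots+q_\ell$. We arrange that $v_{r_\ell,j}$ can be computed from $z_\ell(j2^{r_\ell})$ in every perturbed run. For $\ell=0$, this value is the current token.

For $\ell\ge1$, let $B=2^{q_\ell}$. At time $j2^{r_{\ell-1}}$, if $j\equiv i\pmod B$ with $1\le i<B$, layer $\ell$ writes $v_{r_{\ell-1},j}$ into coordinate $i$. This value is available by induction.

At the end of a block of length $2^{r_\ell}$, layer $\ell$ holds the first $B-1$ values of height $r_{\ell-1}$ in that block. The last value is available from $z_{\ell-1}$ at the same time. Thus $z_\ell$ determines every node of the block with height between $r_{\ell-1}$ and $r_\ell$. In particular, $z_L(n)$ determines the root. This proves Theorem 2. □

**Step 3: The threshold.** Take $K=2^{\lfloor\delta b/16\rfloor}$. The hypothesis of Corollary 3 gives $K\ge N^{\delta/16}/2\ge8nb$, and we have $b-16\log K\ge(1-\delta)b$. Theorem 1 with $q_\ell=\lfloor q/L\rfloor$ yields

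$$
\mathrm{Acc}\le\frac{9n}{K^2}\le\frac9{4b}N^{-\delta/16}\le N^{-\delta/16}.
$$

For the upper bound, split $q$ into $L$ positive parts of size at most $\lceil q/L\rceil$ and apply Theorem 2. The hypothesis implies $q+2\le\delta b$, which gives the stated memory. □

### A.3 Proof of Theorem 4

Take $K=2^{\lfloor b/32\rfloor}$. Then $K\ge n^3$ and $b-16\log K\ge b/2$. For large $n$, we also have $K\ge8bn$. We use the parameters of Appendix A.1 and assume that the rules satisfy Lemma 8.

**Step 1: Near-orthogonality under restrictions.** The sign table $\Gamma_r=(\chi(g_r(a,a')))_{a,a'}$ has independent uniform signs. The unit sphere of $\mathbb R^N$ has a $1/4$-net of size at most $9^N$, and the operator norm is at most twice the largest bilinear form on this net. Hoeffding's inequality gives

$$
\Pr\big[\|\Gamma_r\|_{\mathrm{op}}>10\sqrt N\big]\le81^Ne^{-25N/2}\le2^{-N}.
$$

Exclude these events for all $r$.

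Fix a restriction of height $r<q$, and take norms and inner products under its distribution. For a node $w$ above height $r$, write $\chi_w$ for the sign of its value. Suppose that $\psi$ does not depend on the tokens below one of the two children of $w$. We claim that

$$
|\langle\chi_w,\psi\rangle|\le\gamma\|\psi\|,\qquad\gamma=2n^{-5/2}. \tag{9}
$$

By conditional expectation, we may assume that $\psi$ is a function of the value of the other child. Call the left value light if its probability is at most $1/M$, and the right value light if its probability is at most $1/M_0$.

The tokens form a terminal test with a constant one-bit state. By Lemma 8(a), both values are light except with probability $n\varepsilon$. By Cauchy–Schwarz, the exceptional event contributes at most $\sqrt{n\varepsilon}\,\|\psi\|$. The light event contributes a bilinear form in the sign table at $w$, on two vectors whose Euclidean norms have product at most $\|\psi\|/\sqrt{MM_0}$. The total is at most $(\sqrt n/K+10/K^3)\|\psi\|$, which proves Equation 9.

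Let $F_{>r}$ be the part of $F_g$ above height $r$. For two distinct nodes, Equation 9 applies with $w$ chosen to be of greater or equal height. Since the coefficients sum to at most $\sqrt n$,

$$
\Big|\,\|F_{>r}\|^2-(1-r/q)\Big|\le\gamma n. \tag{10}
$$

The same argument applies to $F_{>r}$ under a restriction of height zero. By averaging, Equation 10 also holds for uniform inputs.

**Step 2: Lower bound.** Let $k=\lceil\log(2s+1)\rceil\le\log s+3$ and $r=Lk$. If $r\ge q$, there is nothing to prove. Otherwise Equation 3 holds with every $q_\ell=k$, and Lemma 9 applies.

On each resulting restriction, the rounded output $Y$ is constant. Hence $F_g-Y=F_{>r}+R$, where $R$ is a sum of functions of single tokens. For a node $w$ above height $r$, split $R$ into the centered sum over tokens below its right child and the rest. The two parts are orthogonal, and each ignores one child of $w$. Equation 9 gives $|\langle\chi_w,R\rangle|\le2\gamma\|R\|$. Therefore

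$$
\|F_g-Y\|^2\ge\|F_{>r}\|^2-4\gamma\sqrt n\,\|R\|+\|R\|^2\ge1-\frac rq-\gamma n-4\gamma^2n .
$$

Averaging over the restrictions loses at most a further $8n/K^2$. The losses sum to less than $1/n$ for large $n$.

**Step 3: Upper bound.** Let $k=\lfloor\log s\rfloor-1\ge1$ and $r=\min\{q,(L-1)k\}$. Use the construction of Appendix A.2 to reach height $r$ with at most $L-1$ layers, each covering at most $k$ levels.

Whenever layer $\ell$ completes a block, an extra coordinate in layer $\ell+1$ adds the terms of $F_g$ in that block with heights in $(r_{\ell-1},r_\ell]$. It stores a partial sum $a$ as $1/2+a/(4\sqrt n)$, so A2 holds. Each layer uses at most $2^k(b+q+2)\le sb$ bits.

The readout decodes and adds these at most $q$ partial sums. In every perturbed run, the result is within $q\sqrt n/N$ of $F_g-F_{>r}$. By Equation 10, the error is at most $1-r/q+1/n$ for large $n$. Since $k\ge\log s-2$, this proves Equation 4. The asymptotic formula follows from Equation 4 and $\mathcal E_g\ge0$. □

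### A.4 Proof of Theorem 5

**Step 1: Properties of typical rules.** Let $\nu_r$ be the law of a node value at height $r$ under uniform inputs. Outside a fraction $qe^{-\Omega(\sqrt N)}$ of rule sequences, the following statements hold at every height:

1. $1/(2N)\le\nu_r(a)\le2/N$ for every $a$.
2. $\big|\sum_{a'}\nu_{r-1}(a')\Gamma_r(a,a')\big|\le N^{-1/4}$ for every $a$.
3. The rows of $\Gamma_r$ are distinct.

To verify them, condition on the lower rules and assume the first statement at height $r-1$. Then $\nu_r(a)$ has mean $1/N$ and is a sum of independent terms in $[0,4/N^2]$. The Chernoff bound gives failure probability $e^{-\Omega(N)}$ for each $a$. Hoeffding's inequality bounds each failure of the second statement by $2e^{-\sqrt N/4}$. The third fails with probability at most $N^22^{-N}$.

**Step 2: Recovering one level.** Suppose we can compute the values at height $r-1$, up to a renaming of symbols, and know all terms of $F_g$ through that height. This holds initially for $r=1$. Subtract the known terms from the labels. Let $a_1,a_2,\dots$ be the values at height $r-1$, from left to right.

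Conditional on $(a_1,a_2)$, the residual label has mean within $\sqrt nN^{-1/4}$ of $c_r\Gamma_r(a_1,a_2)$. Indeed, at every other remaining node, the right child is independent of the left child and the conditioning, so the second property applies. We have $c_r\ge1/n$ and $\sqrt nN^{-1/4}<1/(2n)$. Estimating these conditional means to accuracy $1/(2n)$ therefore recovers $\Gamma_r$.

If $r<q$, subtract the terms of height $r$ as well and condition on $(a_1,a_2,a_3,a_4)$. The same argument recovers the signs

$$
\Gamma_{r+1}\big(g_r(a_1,a_2),\,g_r(a_3,a_4)\big).
$$

The map $g_r$ is onto by the first property. By the third, two pairs $(a_1,a_2)$ have the same value under $g_r$ exactly when their signs agree for all $(a_3,a_4)$. This recovers $g_r$ up to renaming and completes the induction.

**Step 3: Sample size.** The procedure estimates at most $2qN^4$ fixed conditional means. Each conditioning event has probability at least $(2N)^{-4}$, and each residual label has magnitude at most $\sqrt n+1$. Hoeffding's inequality requires $O(n^3\log(N/\beta))$ samples per event. By the Chernoff bound and a union bound, $O(n^3N^4\log(N/\beta))$ samples make all estimates accurate with probability at least $1-\beta$.

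All operations are table lookups, averages and comparisons. The construction in Appendix A.3 needs only the recovered rules below the root and the sign tables, and it is unaffected by renaming internal symbols. □

### A.5 Proof of Proposition 6

Consider perturbations of Euclidean norm at most $\tau$, and mark perturbed quantities with a tilde. Let

$$
d_\ell=\max_t\|\tilde h_\ell(t)-h_\ell(t)\|_2,\qquad \Delta_\ell=\tau+d_1+\dots+d_\ell .
$$

Subtracting the two recurrences gives

$$
\tilde h_\ell(t)-h_\ell(t)=\tilde A\big(\tilde h_\ell(t-1)-h_\ell(t-1)\big)+(\tilde A-A)h_\ell(t-1)+(\tilde u-u)+e,
$$

where $\|e\|_2\le\tau$. The last three terms have total norm at most $2\Lambda^2\Delta_{\ell-1}$. Unrolling the recurrence and using the bound on transition products yields $d_\ell\le2n\Lambda^3\Delta_{\ell-1}$. Hence $\Delta_L\le(3n\Lambda^3)^L\tau$.

Choose $\tau=\eta\Lambda^{-1}(3n\Lambda^3)^{-L}$. The output then changes by at most $\eta$, and every state, before or after perturbation, has norm at most $2\Lambda$. For $t\ge1$, change each coordinate by $h\mapsto1/2+h/(4\Lambda)$. The model keeps the form of Equation 1 and satisfies A2. Taking $p_\ell=\lceil\log(4\Lambda\sqrt m/\tau)\rceil$ ensures that every perturbation allowed by A1 has norm at most $\tau$ in the original coordinates. □
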